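# Digital Implementation of Retrofit Controllers: Sharp Margins and Detuned Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how much of the guarantee of retrofit control survives digital implementation. A retrofit controller keeps a network stable for every linear time-invariant environment with which the network was stable beforehand. We rate a linear periodic sample-and-hold implementation by its margin, the least norm of the Youla parameter of a destabilizing environment. Let $\delta\to0$ be the greatest common divisor of the sampling and hold periods, and let their least common multiple be $o(1/\log(1/\delta))$. For every nontrivial retrofit controller that is strictly proper or rectifying, the best margin is of exact order $\delta^{-\nu}$, where $\nu$ is an explicit integer or half-integer. The subsystem may be unstable and multivariable. Under a regularity condition on the leading Markov parameters, we also find the exact constant. It follows that slightly slowing one clock doubles the exponent: converters limited to period $h$ give a margin of order $h^{-\nu}$ when synchronized, and $h^{-2\nu}$ up to logarithms when detuned. For regular rectifying controllers, the doubled exponent is optimal among all commensurate pairs of uniform clocks and among all periodic schedules of bounded frame length.

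## I. Introduction

Large network systems are operated by many parties, each of whom models and controls only one part. This has motivated distributed design, in which each subcontroller is designed from a local model [1]. Retrofit control [2]–[4] is one such method. It splits the network into a subsystem of interest and an unknown environment, and asks for a controller that preserves stability for every environment with which the network is already stable.

Sasahara, Ishizaki, and Imura [5] characterized these controllers for possibly unstable subsystems by a linear constraint on the Youla parameter. They also showed how to meet the constraint with a rectifier, a filter that cancels the influence of the environment on the measurement. These results, and the discrete-time formulation in [6], rest on one of two premises:

- The controller processes signals in continuous time.
- The whole network is described in discrete time.

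In practice, a computer is attached to a continuous-time network. The hold then emits high-frequency images of the control input, the environment returns them, and the sampler folds them back into the control band. Because the environment is subject to no norm bound, this path cannot be dismissed as small.

The present work finds the best guarantee that a digital implementation can retain. First, we bound the margin of every implementation in terms of the greatest common divisor of the sampling and hold periods. Second, for strictly proper or rectifying controllers and clocks with a short common period, we attain the order of this bound. For regular controllers we also attain its constant. Third, we show that detuning the clocks doubles the exponent. For regular rectifying controllers, neither another commensurate clock ratio nor an irregular schedule of bounded frame length improves the exponent further.

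The closest earlier results are the exact tests of Dullerud and Glover [7] and Hagiwara and Araki [8] for robust stability of a given sampled-data loop under time-invariant perturbations. Lemma 1(a), (b) below adapts their tests to periodic schedules. Multirate robustness has also been studied through induced norms [9] and the $\nu$-gap metric [10]. That coprime rates carry information about a finer time grid is known in identification [11] and sensing [12]. One of our converses borrows the fooling-function argument of numerical integration [13]. To our knowledge, the optimal exponents, the constants, and the doubling effect are new.

Sec. II fixes terminology, and Sec. III recalls retrofit control and states our questions. Secs. IV, V, and VI treat the bound, the optimal implementation, and the choice of schedule. Sec. VII concludes.

## II. Mathematical Preliminaries

*Notation:* The set of stable proper real rational matrices is $\mathcal{RH}_\infty$, the spectral radius is $\operatorname{spr}$, and $\zeta$ is the Riemann zeta function. Matrices carry the spectral norm and signals the supremum norm. We put $e_\xi(t):=e^{j\xi t}$. For sequences, $x\lesssim y$ means that eventually $x$ is at most a constant multiple of $y$. We use the identities

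$$\max_{\|D\|\le1}\|UDV\|=\|U\|\|V\|,\qquad \max_{\|D\|\le1}\operatorname{spr}(DU)=\|U\|,$$

in which complex matrices $D$ of rank one attain the maxima.

*Digital Systems:* A *schedule* with *frame length* $T$ consists of two nonempty, locally finite, $T$-periodic sets $\mathcal T_y,\mathcal T_u\subset\mathbb R$. A *digital system* is a causal, real, finite-dimensional linear recursion with $T$-periodic coefficients. It reads its input at the times in $\mathcal T_y$, updates its output at the times in $\mathcal T_u$, and holds the output constant in between. Stability means exponential stability.

A schedule is *dual-rate* if

$$\mathcal T_y=h_y\mathbb Z,\qquad \mathcal T_u=h_u\mathbb Z,\qquad h_y=p\delta,\quad h_u=q\delta,$$

with coprime positive integers $p,q$. Its frame length can be any multiple of $pq\delta$. The usual single-rate schedule is $p=q=1$.

*Aliasing:* Let $\mathcal U_\omega$ be the finite-dimensional space of complex signals $u$ that are constant between update times and satisfy $u(t+T)=e^{j\omega T}u(t)$. Their Fourier coefficients are

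$$\hat u(\xi):=\frac1T\int_0^Te^{-j\xi t}u(t)\,dt,\qquad \xi\in\Omega_\omega:=\omega+\frac{2\pi}T\mathbb Z.$$

With $[u](\tau)$ denoting the jump at $\tau$, integration by parts gives

$$j\xi\,\hat u(\xi)=\frac1T\sum_{\tau\in\mathcal T_u\cap[0,T)}[u](\tau)e^{-j\xi\tau}.\tag{1}$$

On a dual-rate schedule we therefore have two rules.

- **(S)** If $\xi-\xi'\in(2\pi/h_y)\mathbb Z$, then $e_\xi$ and $e_{\xi'}$ have the same samples.
- **(H)** If $\xi-\xi'\in(2\pi/h_u)\mathbb Z$, then $\xi\hat u(\xi)=\xi'\hat u(\xi')$.

A stable digital system $Q_{\rm d}$ maps $y_0e_\omega$ to a steady-state output $u\in\mathcal U_\omega$. Its *mean frequency response* $Q_{\rm d}[\omega]$ is the matrix of the map $y_0\mapsto\hat u(\omega)$.

## III. Review of Retrofit Control and Problem Statement

### A. Retrofit Controllers

As in [5], the subsystem of interest is

$$G:\quad \dot x=Ax+Lv+Bu,\qquad w=\Gamma x,\qquad y=Cx,$$

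with transfer matrices $G_{wv},G_{wu},G_{yv},G_{yu}$. An environment $v=\overline Gw$ is a finite-dimensional linear time-invariant system. It is *admissible* if its interconnection with $G$, the preexisting system $G_{\rm pre}$, is internally stable. We assume that $(A,L)$ is stabilizable and $(\Gamma,A)$ is detectable, so that admissible environments exist.

Fix a doubly coprime factorization $G_{wv}=N_{\rm r}M_{\rm r}^{-1}=M_{\rm l}^{-1}N_{\rm l}$ with Bézout factors $U_{\rm r},V_{\rm r}$. The admissible environments are $\overline G=(U_{\rm r}+M_{\rm r}\overline Q)(V_{\rm r}+N_{\rm r}\overline Q)^{-1}$ with $\overline Q\in\mathcal{RH}_\infty$. The map from $u$ to $y$ is then

$$G_{\rm pre}=\tilde G_{yu}+\Psi\overline Q\Phi,\qquad \Psi:=G_{yv}M_{\rm r},\qquad \Phi:=M_{\rm l}G_{wu},\tag{2}$$

where $\tilde G_{yu}:=G_{yu}+G_{yv}U_{\rm r}M_{\rm l}G_{wu}$. The matrices $\tilde G_{yu},\Psi,\Phi$ are stable [14, Sec. 4.5] and strictly proper.

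A continuous-time controller $u=Ky$ is a *retrofit controller* if it stabilizes $G_{\rm pre}$ for every admissible environment.

**Proposition 1** ([5, Theorem 1]). A proper real rational $K$ is a retrofit controller if and only if

$$\tilde Q:=(I-K\tilde G_{yu})^{-1}K\in\mathcal{RH}_\infty,\qquad \Phi\tilde Q\Psi=0.\tag{3}$$

From now on, $K$ is a fixed retrofit controller. It is *output-rectifying* if $KG_{yv}=0$, that is, $\tilde Q\Psi=0$. It is *input-rectifying* if $G_{wu}K=0$, that is, $\Phi\tilde Q=0$. In either case we call it *rectifying*.

### B. Digital Implementations and Their Margin

Suppose that a digital controller $K_{\rm d}$ stabilizes $\tilde G_{yu}$. Its Youla parameter $Q_{\rm d}:=(I-K_{\rm d}\tilde G_{yu})^{-1}K_{\rm d}$ is a stable digital system. Conversely, every stable digital system $Q_{\rm d}$ is the Youla parameter of the controller

$$u=Q_{\rm d}(y-\tilde G_{yu}u).\tag{4}$$

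This controller is digital, since a finite-dimensional recursion computes the samples of $\tilde G_{yu}u$ exactly.

**Definition 1.** A sequence of digital controllers $K_n$ *implements* $K$ if each $K_n$ stabilizes $\tilde G_{yu}$, the Youla parameters $Q_n$ have uniformly bounded induced norms, and $Q_n[\omega]\to\tilde Q(j\omega)$ locally uniformly in $\omega$.

**Definition 2.** The *margin* of a digital controller is

$$\rho:=\inf\{\|\overline Q\|_\infty:\ \overline Q\in\mathcal{RH}_\infty,\ \text{the controller does not stabilize (2)}\}.$$

The retrofit property corresponds to $\rho=\infty$. For stable $G$ and the trivial factorization, $\overline Q$ is the response of $v$ to a perturbation of $w$ in the preexisting network. Thus $\rho$ says how sensitive a network the controller can safely be added to. Another factorization changes $\overline Q$ by a fixed invertible affine map, which affects constants but not orders of growth.

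We usually omit the index $n$ from $\rho$, $\delta$, and $T$.

### C. Objective

We address three questions.

- **Q1:** How large can the margin of an implementation be on given clocks?
- **Q2:** Which algorithm attains that margin?
- **Q3:** For converters of a given speed, how should the clocks be chosen?

## IV. Characterization of the Margin

This section answers Q1. The idea is that the environment can act separately on each frequency, including the frequencies that both converters confuse with the control band. No algorithm can remove the loop through those frequencies.

### A. Frequency-Domain Description

Fix a digital controller with stable Youla parameter $Q_{\rm d}$. For $\xi\in\Omega_\omega$, define

$$\mathcal B_\xi v_0:=Q_{\rm d}(\Psi(j\xi)v_0e_\xi),\qquad \mathcal C_\xi u:=\Phi(j\xi)\hat u(\xi),\qquad Y_{\xi\xi'}:=\mathcal C_\xi\mathcal B_{\xi'}.$$

For a bounded family $\Delta=(\Delta_\xi)$ of complex matrices, put

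$$\Lambda(\Delta):=\sum_{\xi\in\Omega_\omega}\mathcal B_\xi\Delta_\xi\mathcal C_\xi,\qquad \mu(\omega):=\sup_{\|\Delta_\xi\|\le1}\operatorname{spr}\Lambda(\Delta).$$

The series converges in norm on $\mathcal U_\omega$, because $\Phi$ and $\Psi$ are strictly proper.

**Lemma 1.**

(a) $1/\rho\le\sup_{|\omega|\le\pi/T}\mu(\omega)$.

(b) $1/\rho\ge\mu(\omega)$ whenever $\omega T\notin\pi\mathbb Z$.

(c) For all $\xi,\xi'\in\Omega_\omega$ and all contractions $\Delta_{\xi''}$,

$$\mu(\omega)^2\ge\Big\|\sum_{\xi''\ne\xi}Y_{\xi\xi''}\Delta_{\xi''}Y_{\xi''\xi}\Big\|,\qquad \mu(\omega)^2\ge\|Y_{\xi\xi'}\|\|Y_{\xi'\xi}\|.$$

*Proof:* Let $\mathcal L(z)$ be the transfer matrix obtained by lifting the stable system $Q_{\rm d}\Psi\overline Q\Phi$, acting on held signals, over one frame [15]. By (2), the closed loop is stable exactly when $\det(I-\mathcal L(z))\ne0$ for $|z|\ge1$. Moreover, $\mathcal L(e^{j\omega T})$ represents $\Lambda(\Delta)$ with $\Delta_\xi=\overline Q(j\xi)$.

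(a) If $\|\overline Q\|_\infty\sup\mu<1$, then $\det(I-t\mathcal L)$ has no zero on the unit circle for $0\le t\le1$. By the argument principle it has none outside the circle either.

(b) It suffices to consider a finitely supported family of contractions for which $\Lambda(\Delta)$ has a nonzero eigenvalue $1/\lambda_0$. For $\lambda\in\mathbb C$ and $\epsilon>0$, take the real rational matrix

$$\overline Q(s)=\sum_\xi\left(\frac{\epsilon\lambda\Delta_\xi}{s+\epsilon-j\xi}+\frac{\epsilon\,\overline{\lambda\Delta_\xi}}{s+\epsilon+j\xi}\right),$$

where the bar on the right denotes entrywise conjugation. The sets $\Omega_\omega$ and $-\Omega_\omega$ are disjoint. Hence, as $\epsilon\to0$, we have $\|\overline Q\|_\infty\le|\lambda|(1+O(\epsilon))$, and $\overline Q(j\xi)\to\lambda\Delta_\xi$ uniformly on $\Omega_\omega$.

The continuous function $\lambda\mapsto\det(I-\mathcal L(e^{j\omega T}))$ thus converges locally uniformly to the polynomial $\det(I-\lambda\Lambda(\Delta))$. The latter has positive winding number on small circles around $\lambda_0$, so the former has zeros tending to $\lambda_0$. Therefore $\rho\le|\lambda_0|$.

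(c) Take $\gamma>\mu(\omega)$, and let $\Lambda'$ be $\Lambda(\Delta)$ without the term $\xi$. The matrix $R(\lambda):=\mathcal C_\xi(I-\lambda\Lambda')^{-1}\mathcal B_\xi$ is analytic for $|\lambda|\le1/\gamma$. For such $\lambda$ and $\|D\|\le1/\gamma$,

$$0\ne\det(I-\lambda\Lambda'-\mathcal B_\xi D\mathcal C_\xi)=\det(I-\lambda\Lambda')\det(I-R(\lambda)D).$$

Hence $\|R(\lambda)\|\le\gamma$. Cauchy's estimate $\|R'(0)\|\le\gamma^2$ gives the first inequality. The second follows from the first if $\xi'\ne\xi$, and from $\|R(0)\|\le\gamma$ if $\xi'=\xi$. $\square$

Given a sequence of schedules, we call $\omega$ *generic* if $\omega T\notin\pi\mathbb Z$ for all of them. All but countably many $\omega$ are generic.

### B. Upper Bound on Dual-Rate Schedules

Expand $\Phi=\sum_{i\ge1}\Phi_is^{-i}$ and $\Psi=\sum_{i\ge1}\Psi_is^{-i}$ at infinity. With $\min\emptyset=\infty$, define

$$a:=\min\{i:\Phi\tilde Q\Psi_i\not\equiv0\},\qquad b:=\min\{i:\Phi_i\tilde Q\Psi\not\equiv0\},$$

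$$c:=\min\{i+i':\Phi_i\tilde Q\Psi_{i'}\not\equiv0\},\qquad \nu:=\min\Big\{c+1,\ \frac{a+b+1}2\Big\}.\tag{5}$$

We call $K$ *nontrivial* if $c<\infty$. Otherwise $\Phi(s')\tilde Q(s)\Psi(s'')$ vanishes for independent $s,s',s''$, and (3) involves no dynamic cancellation. A rectifying controller has $a+b=\infty$ and thus $\nu=c+1$.

Let $\Phi_{r_w}$ and $\Psi_{r_y}$ be the first nonzero Markov parameters. Put

$$r:=r_w+r_y+1,\qquad \beta:=\frac{2\zeta(r)}{(2\pi)^r},$$

and define, at $s=j\omega$,

$$\alpha_1:=\|\Phi\tilde Q\Psi_{r_y}\|,\qquad \alpha_2:=\|s\Phi_{r_w}\tilde Q\Psi\|,\qquad \alpha_3:=\|s\Phi_{r_w}\tilde Q\Psi_{r_y}\|.$$

These functions of $\omega$ are bounded. For $\alpha_3$, this holds because the leading coefficient of (3) gives $\Phi_{r_w}\tilde Q(\infty)\Psi_{r_y}=0$.

**Definition 3.** The controller $K$ is *regular* if it is of one of the following two types. The table also lists the resulting value of $\nu$ and defines a constant $\kappa$.

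| Type | Condition | $\nu$ | $\kappa$ |
|---|---|---|---|
| regular rectifying | $K$ is rectifying and $\alpha_3\not\equiv0$ | $r$ | $\beta\sup_\omega\alpha_3$ |
| regular mixed | $\alpha_1\alpha_2\not\equiv0$ | $r/2$ | $(\beta\sup_\omega\alpha_1\alpha_2)^{1/2}$ |

Regular controllers are nontrivial. Our first main result applies to every implementation on dual-rate schedules.

**Theorem 1.** Let $K$ be nontrivial. Every implementation of $K$ on dual-rate schedules with $\delta\to0$ satisfies $\rho\lesssim\delta^{-\nu}$. If $K$ is regular, then $\limsup\delta^\nu\rho\le1/\kappa$.

*Proof:* Fix a generic $\omega$, and put $W_n:=Q_n[\omega]$ and $\xi_k:=\omega+2\pi k/\delta$. Both (S) and (H) apply to these frequencies, so

$$Y_{\xi_k\xi_l}=\frac\omega{\xi_k}\Phi(j\xi_k)W_n\Psi(j\xi_l).\tag{6}$$

If $\Delta$ is supported on them, then $\Lambda(\Delta)u=Q_n(X\hat u(\omega)e_\omega)$ with

$$X:=\sum_{k\in\mathbb Z}\frac\omega{\xi_k}\Psi(j\xi_k)\Delta_{\xi_k}\Phi(j\xi_k).\tag{7}$$

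In particular, $\operatorname{spr}\Lambda(\Delta)=\operatorname{spr}(W_nX)$.

We first prove the order bound. Choose $\omega$ so that $j\omega$ also avoids the zeros of the nonzero rational matrices attaining the minima in (5). For fixed $k\ge1$, the number $x_k:=1/(j\xi_k\delta)$ tends to $x_k^*:=1/(2\pi jk)$. For $k,l\ge1$,

$$\Phi(j\xi_k)W_n\Psi(j\xi_l)=P_n(x_k,x_l)+O(\delta^{c+1}),$$

$$P_n(x,x'):=\sum_{i+i'\le c}\delta^{i+i'}\Phi_iW_n\Psi_{i'}\,x^i(x')^{i'}.$$

Let $\sigma_n$ be the largest norm of a coefficient of $P_n$. Since $W_n\to\tilde Q(j\omega)$, we have $\sigma_n\gtrsim\delta^c$. Any subsequence has a further subsequence along which $P_n/\sigma_n$ converges to a nonzero polynomial matrix. Let $P$ be a nonzero entry of the limit.

The nonzero polynomial $P(x,x')P(x',x)$ cannot vanish at all points $(x_k^*,x_l^*)$. For some fixed $k,l$, (6) therefore gives $\|Y_{\xi_k\xi_l}\|\gtrsim\delta^{c+1}$ and $\|Y_{\xi_l\xi_k}\|\gtrsim\delta^{c+1}$ along this subsequence. The initial subsequence was arbitrary, so Lemma 1(c) yields $\mu(\omega)\gtrsim\delta^{c+1}$.

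If $a+b<\infty$, apply the same argument to the two polynomials

$$\sum_{i\le a}\delta^i\Phi(j\omega)W_n\Psi_ix^i,\qquad \sum_{i\le b}\delta^i\Phi_iW_n\Psi(j\omega)x^i.$$

Their normalized limits are both nonzero at some $x_k^*$. Then $\|Y_{\xi_0\xi_k}\|\gtrsim\delta^a$ and $\|Y_{\xi_k\xi_0}\|\gtrsim\delta^{b+1}$, whence $\mu(\omega)\gtrsim\delta^{(a+b+1)/2}$. Lemma 1(b) now gives $\rho\lesssim\delta^{-\nu}$.

We next obtain the constant. Take $\Delta_{\xi_0}=0$ and $\Delta_{\xi_k}=(j\operatorname{sgn}k)^rD$ for $k\ne0$, where $\|D\|=1$. Then

$$\delta^{-r}X\to j\omega\beta\,\Psi_{r_y}D\Phi_{r_w}.$$

In the rectifying case, $\mu(\omega)\ge\operatorname{spr}(W_nX)$, and the best $D$ gives $\liminf\delta^{-r}\mu(\omega)\ge\beta\alpha_3(\omega)$. In the mixed case, Lemma 1(c) gives

$$\mu(\omega)^2\ge\|\Phi(j\omega)W_nXW_n\Psi(j\omega)\|,$$

and the best $D$ gives $\liminf\delta^{-r}\mu(\omega)^2\ge\beta\alpha_1(\omega)\alpha_2(\omega)$. Apply Lemma 1(b) and take the supremum over the dense set of generic $\omega$. $\square$

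Theorem 1 answers Q1. The bound involves neither period separately, only their greatest common divisor.

## V. Explicit Construction of Optimal Implementations

This section answers Q2. The idea is to multiply $\tilde Q$ by a scalar low-pass filter. This preserves (3), and it suppresses the loop through every alias that the two clocks do not share.

### A. The Algorithm

**Assumption 1.** The schedules are dual-rate with $T=pq\delta$, $\delta\to0$, and $T\log(1/\delta)\to0$.

The last condition is automatic when $p,q$ are fixed, and in particular for single-rate schedules.

Let $K$ be nontrivial, and let $n_u$ be the dimension of $u$. Put

$$J_0:=(n_u+1)(\nu+1),\qquad J:=\lceil J_0\log(1/\delta)\rceil,\qquad F(s):=(1+Ts)^{-J}.$$

We may assume $J\ge2$ and $T\le1$. Let $g$ be the impulse response of $F\tilde Q$, which is continuous and vanishes for $t\le0$. Define

$$(Q_{\rm d}y)(t):=h_y\sum_{t'\in\mathcal T_y}g(\tau-t')y(t'),\qquad t\in[\tau,\tau+h_u),\ \tau\in\mathcal T_u.\tag{8}$$

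A stable realization of $F\tilde Q$ turns (8) into a stable digital system. The controller is then given by (4).

Let $m(\omega)$ be the supremum of $\operatorname{spr}(\tilde Q(j\omega)X)$ over all contractions in (7). We read $\omega/\xi_0$ as $1$.

**Proposition 2.** Under Assumption 1, the controllers (4), (8) implement $K$, and

$$1/\rho\le\sup_{|\omega|\le\pi/T}|F(j\omega)|\,m(\omega)+O(\delta^{\nu+1}).$$

*Proof:* The impulse response of $F$ is a probability density whose derivative has $L^1$ norm at most $2/T$. Hence

$$\|Q_{\rm d}\|\le\|g\|_{L^1}+h_y\|\dot g\|_{L^1}\lesssim1+2h_y/T\le3.$$

Let $\chi_\xi(t):=e^{j\xi h_u\lfloor t/h_u\rfloor}$ be the held version of $e_\xi$. Poisson summation gives

$$Q_{\rm d}(y_0e_\xi)=\sum_{\xi'\in\xi+(2\pi/h_y)\mathbb Z}(F\tilde Q)(j\xi')\,y_0\,\chi_{\xi'}.\tag{9}$$

For $|\omega|\le\pi/T$, we have

$$\sum_{\xi'\in\Omega_\omega\setminus\{\omega\}}|F(j\xi')|\le2\sum_{i\ge1}\big((2i-1)\pi\big)^{-J}\le3\delta^{J_0}.\tag{10}$$

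Also, $|F(j\omega)-1|\le JT|\omega|$ and $JT\to0$. Thus $Q_{\rm d}(y_0e_\omega)\to\tilde Q(j\omega)y_0e_\omega$, uniformly in time and locally uniformly in $\omega$. This proves that the controllers implement $K$.

The remaining estimates are uniform in $|\omega|\le\pi/T$ and in the contractions $\Delta_\xi$. The sum of $\|\Psi(j\xi)\|\|\Phi(j\xi)\|$ over $\Omega_\omega$ is bounded. By (9) and (10),

$$\Lambda(\Delta)=\mathcal E\mathcal V+O(\delta^{J_0}),$$

where $\mathcal E:\mathbb C^{n_u}\to\mathcal U_\omega$ and $\mathcal V:\mathcal U_\omega\to\mathbb C^{n_u}$ are the uniformly bounded maps

$$\mathcal Eu_0:=u_0\chi_\omega,\qquad \mathcal Vu:=(F\tilde Q)(j\omega)\sum_{\xi\in\omega+(2\pi/h_y)\mathbb Z}\Psi(j\xi)\Delta_\xi\Phi(j\xi)\hat u(\xi).$$

The coefficient $\hat\chi_\omega(\xi)$ vanishes outside $\omega+(2\pi/h_u)\mathbb Z$. On that set it equals $\eta\omega/\xi$, where $\eta:=\hat\chi_\omega(\omega)$ has modulus at most one. Because $p$ and $q$ are coprime,

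$$\frac{2\pi}{h_y}\mathbb Z\cap\frac{2\pi}{h_u}\mathbb Z=\frac{2\pi}\delta\mathbb Z.$$

Consequently $\mathcal V\mathcal E=\eta(F\tilde Q)(j\omega)X$, and $\operatorname{spr}(\mathcal V\mathcal E)\le|F(j\omega)|m(\omega)$.

Finally, suppose that $|\lambda|\ge\operatorname{spr}(\mathcal V\mathcal E)+t$ with $0<t\le1$. Cramer's rule in dimension $n_u$ shows that

$$(\lambda I-\mathcal E\mathcal V)^{-1}=\lambda^{-1}\big(I+\mathcal E(\lambda I-\mathcal V\mathcal E)^{-1}\mathcal V\big)$$

has norm $O(t^{-n_u-1})$. A perturbation of size $O(\delta^{J_0})$ therefore increases the spectral radius by at most $O(\delta^{\nu+1})$. Lemma 1(a) completes the proof. $\square$

### B. Optimality

It remains to estimate $m(\omega)$. Put

$$Z_{kl}:=\frac\omega{\xi_k}\Phi(j\xi_k)\tilde Q(j\omega)\Psi(j\xi_l).$$

The retrofit constraint (3) says exactly that $Z_{00}=0$.

**Lemma 2.** Suppose that positive numbers $d_k,d'_k$ and nonnegative numbers $\gamma_i$ satisfy

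$$\|Z_{0l}\|\le\gamma_1d'_l,\qquad \|Z_{k0}\|\le\gamma_2d_k,\qquad \|Z_{kl}\|\le\gamma_3d_kd'_l$$

for $k,l\ne0$, and that $\Sigma:=\sum_{k\ne0}d_kd'_k<\infty$. Then

$$m(\omega)\le\sqrt{\gamma_1\gamma_2\Sigma}+\gamma_3\Sigma.$$

*Proof:* By continuity we may assume that $\Delta$ has finite support. The nonzero eigenvalues of $\tilde Q(j\omega)X$ are then those of the block matrix $(Z_{kl}\Delta_{\xi_l})$. Use the block maximum norm with scale $1$ in block $0$ and scale $td_k$ in block $k\ne0$. The induced norm of the matrix is at most $\max\{\gamma_1\Sigma t,\ \gamma_2/t+\gamma_3\Sigma\}$. Take the infimum over $t>0$. $\square$

These estimates lead to our second main result.

**Theorem 2.** Let $K$ be nontrivial, let Assumption 1 hold, and implement $K$ by (4), (8).

(a) If $K$ is strictly proper or rectifying, then $\rho\gtrsim\delta^{-\nu}$.

(b) If $K$ is regular, then $\delta^\nu\rho\to1/\kappa$.

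*Proof:* All bounds are uniform in $|\omega|\le\pi/T$ and $k,l\ne0$. In this range, $|\omega|\delta\le\pi$ and $|\xi_k|\ge\pi|k|/\delta$.

(a) If $i+i'=c$, then $\Phi_i\tilde Q\Psi_{i'}$ is strictly proper. This is clear for strictly proper $K$. For output-rectifying $K$, the minimality of $c$ gives

$$0=s^{i'}\Phi_i\tilde Q\Psi=\Phi_i\tilde Q\Psi_{i'}+O(1/s),$$

and the input-rectifying case is symmetric.

Now expand $\Phi(j\xi_k)$ and $\Psi(j\xi_l)$ in $Z_{kl}$. The terms with $i+i'<c$ vanish. In those with $i+i'=c$, the factor $\omega\Phi_i\tilde Q(j\omega)\Psi_{i'}$ is bounded. The other terms sum to $O(|\omega|\delta^{c+2}k^{-2})$. Hence

$$\|Z_{kl}\|\lesssim\delta^{c+1}k^{-2}.$$

Since $\omega\Psi(j\omega)$ is bounded, the definitions of $a$ and $b$ likewise give

$$\|Z_{0l}\|\lesssim\delta^a,\qquad \|Z_{k0}\|\lesssim\delta^{b+1}k^{-2},$$

where $\delta^\infty:=0$. Lemma 2 with $d_k=k^{-2}$ and $d'_k=1$ yields $m(\omega)\lesssim\delta^\nu$. Proposition 2 proves the claim.

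(b) Take $d_k=|\xi_k|^{-r_w-1}$ and $d'_k=|\xi_k|^{-r_y}$, so that $\Sigma=\beta\delta^r(1+O(|\omega|\delta))$. Lemma 2 applies with

$$\gamma_1=\alpha_1+O(\delta),\qquad \gamma_2=\alpha_2+O(\delta),\qquad \gamma_3=\alpha_3+O(|\omega|\delta).$$

If $K$ is rectifying, one of $\gamma_1,\gamma_2$ can be taken to be zero. For both types we obtain

$$\delta^{-\nu}m(\omega)\le\kappa+O(|\omega|\delta)+o(1).$$

Moreover,

$$|\omega|\delta\,|F(j\omega)|\le|\omega|T(1+\omega^2T^2)^{-J/2}\le J^{-1/2}\to0.$$

Proposition 2 gives $\liminf\delta^\nu\rho\ge1/\kappa$, and Theorem 1 gives the matching upper bound. $\square$

Theorem 2 answers Q2.

## VI. Design of the Schedule

### A. Detuned Clocks and Their Optimality

We turn to Q3. A schedule is *$h$-separated* if its sampling times are at least $h$ apart and its update times are at least $h$ apart. This models converters of limited speed. Running both at full speed gives $\rho\lesssim h^{-\nu}$ by Theorem 1. Our third main result shows that slowing one of them is much better.

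**Theorem 3.** Let $h\to0$.

(a) Let $K$ be nontrivial and either strictly proper or rectifying. Take

$$h_y=h,\qquad h_u=(1+1/p)h,\qquad p=\big\lfloor 1/(h\log^2(1/h))\big\rfloor.$$

Then (4), (8) implements $K$ with $T\to0$ and $\rho\gtrsim(h\log(1/h))^{-2\nu}$.

(b) If $K$ is regular rectifying, every implementation on $h$-separated dual-rate schedules satisfies $\rho\lesssim h^{-2\nu}$, whatever the frame lengths.

(c) If $K$ is regular rectifying, every implementation on arbitrary $h$-separated schedules satisfies $\rho\lesssim(T/h^2)^\nu$.

The reason for (c) is that the controller sees the step response of the network only at the offsets $\mathcal D:=\mathcal T_y-\mathcal T_u$. A rapidly oscillating function can look constant on this set.

**Lemma 3.** Consider an $h$-separated schedule, and let $0<\epsilon<1/2$. There exist $\theta\in[\epsilon h^2/(48T),h]$ and a smooth $T$-periodic function $f$ such that

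$$f=1\ \text{on }\mathcal D,\qquad |f|\le1,\qquad |f^{(r)}|\le c_r\theta^{-r},\qquad \Big|\int_0^tf\Big|\le\epsilon h\ \text{ for all }t,$$

where $c_r$ depends only on $r$.

*Proof:* Every element of $\mathcal D$ has the form $t-\tau$ with $t\in\mathcal T_y\cap[0,T)$ and $\tau\in\mathcal T_u$. An interval shorter than $h$ therefore contains at most $T/h$ elements of $\mathcal D$. Put

$$\ell:=\frac T{\lceil T/(\epsilon h)\rceil}\in[\epsilon h/2,\epsilon h],\qquad \theta:=\frac{\ell h}{24T}.$$

Take the indicator of the points at distance at least $2\theta$ from $\mathcal D\cup\ell\mathbb Z$. Convolve it with a fixed smooth probability density rescaled to have support in $[-\theta,\theta]$, and call the result $\psi$. Then $0\le\psi\le1$ and $|\psi^{(r)}|=O(\theta^{-r})$. The function $\psi$ vanishes within distance $\theta$ of $\mathcal D\cup\ell\mathbb Z$ and equals one beyond distance $3\theta$.

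Consider a cell $I=[i\ell,(i+1)\ell]$. Since $\ell+6\theta<h$, the part of $I$ where $\psi\ne1$ has measure at most $6\theta(T/h+1)\le\ell/2$. Hence $\int_I\psi\ge\ell/2$. Define $f:=1-\ell\psi/\int_I\psi$ on each cell. This function equals one near the cell boundaries and has zero integral over each cell, which gives all the claims. $\square$

*Proof of Theorem 3:* (a) Here $q=p+1$, $\delta=h/p\sim h^2\log^2(1/h)$, and $T=(p+1)h\sim\log^{-2}(1/h)$. Assumption 1 holds, so Proposition 2 and Theorem 2(a) apply.

In (b) and (c) we have $\nu=r$. Fix a generic $\omega$ with $\alpha_3(\omega)>0$.

(b) Choose $\epsilon>0$ so that $\alpha_3>0$ on $[\omega-\epsilon,\omega+\epsilon]$. Let $\Xi_0$ be a multiple of $2\pi/h_u$ in $[2\pi/h,4\pi/h]$. Among the numbers $i\Xi_0$ with $0\le i\le\lceil2\pi/(\epsilon h)\rceil$, two are within $\epsilon$ of each other modulo $2\pi/h_y$. Their difference $\Xi$ satisfies

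$$h^{-1}\lesssim\Xi\lesssim h^{-2},\qquad \Xi\in\frac{2\pi}{h_u}\mathbb Z,\qquad \Xi-\sigma\in\frac{2\pi}{h_y}\mathbb Z$$

for some $|\sigma|\le\epsilon$. The frequencies $\omega+\sigma$, $\xi:=\omega+\Xi$, and $\xi':=\omega+\sigma-\Xi$ all lie in $\Omega_\omega$. Rules (S) and (H) give

$$Y_{\xi\xi'}=\frac\omega\xi\Phi(j\xi)Q_n[\omega]\Psi(j\xi'),\qquad Y_{\xi'\xi}=\frac{\omega+\sigma}{\xi'}\Phi(j\xi')Q_n[\omega+\sigma]\Psi(j\xi).$$

Their norms are $\Xi^{-r}(\alpha_3(\omega)+o(1))$ and $\Xi^{-r}(\alpha_3(\omega+\sigma)+o(1))$. Lemma 1(b), (c) yields $\rho\lesssim\Xi^r\lesssim h^{-2r}$.

(c) Take $f$ and $\theta$ from Lemma 3, with $\epsilon$ to be fixed below, and expand $fe_\omega=\sum_{\xi\in\Omega_\omega}f_\xi e_\xi$. Choose a contraction $D$ of rank one such that

$$|\omega|\operatorname{spr}\big(D\Phi_{r_w}\tilde Q(j\omega)\Psi_{r_y}\big)=\alpha_3(\omega).$$

Set $\Delta_\xi:=(j\xi)^rf_\xi D$. The bounds on $f$ and $f^{(r)}$ give $\sup_\xi\|\Delta_\xi\|\lesssim\theta^{-r}$.

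Write $s^{r-1}\Psi D\Phi=\Theta_0+\Theta_1(s)$, where $\Theta_0=\Psi_{r_y}D\Phi_{r_w}$ and $\Theta_1$ is stable and strictly proper. By (1), $\Lambda(\Delta)u$ is the response of $Q_n$ to the signal

$$\frac1T\sum_{\tau\in\mathcal T_u\cap[0,T)}\Big(\Theta_0\,(fe_\omega)(t-\tau)+\big(\vartheta*(fe_\omega)\big)(t-\tau)\Big)[u](\tau),$$

where $\vartheta$ is the impulse response of $\Theta_1$.

At each sampling time, $f(t-\tau)=1$, so the first part equals $j\omega\Theta_0\hat u(\omega)e^{j\omega t}$. The primitive of $f$ is bounded by $\epsilon h$, so integration by parts gives $\|\vartheta*(fe_\omega)\|=O(\epsilon h)$. There are at most $T/h$ jumps, each of norm at most $2\|u\|$. The second part is therefore $O(\epsilon)\|u\|$. Since the $Q_n$ are uniformly bounded and depend only on samples,

$$\|\Lambda(\Delta)-\Lambda_1\|=O(\epsilon),\qquad \Lambda_1u:=Q_n\big(j\omega\Theta_0\hat u(\omega)e_\omega\big),$$

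with a constant independent of $n$ and $\epsilon$.

The operators $\Lambda_1$ are uniformly bounded and have rank at most one. Their traces $\lambda_n=\operatorname{tr}(j\omega Q_n[\omega]\Theta_0)$ satisfy $|\lambda_n|\to\alpha_3(\omega)>0$. Thus, for large $n$,

$$(\lambda I-\Lambda_1)^{-1}=\lambda^{-1}\Big(I+\frac{\Lambda_1}{\lambda-\lambda_n}\Big)$$

is uniformly bounded on the circle $|\lambda-\lambda_n|=|\lambda_n|/2$. Fix $\epsilon$ small enough that no eigenvalue meets this circle along the segment from $\Lambda_1$ to $\Lambda(\Delta)$. Then $\operatorname{spr}\Lambda(\Delta)\ge|\lambda_n|/2$. Hence $\mu(\omega)\gtrsim\theta^r\gtrsim(h^2/T)^r$, and Lemma 1(b) finishes the proof. $\square$

For regular rectifying controllers, Theorem 3 answers Q3 up to logarithmic factors, both among dual-rate schedules and among all schedules of bounded frame length.

### B. Digital Retrofit Controller Design

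The results leave the continuous-time design unchanged. One designs $K$ as in [5], selects the clocks, and applies (4) and (8). As an illustration, consider

$$\dot x_1=-x_1+v,\qquad \dot x_2=x_1-x_2+u,\qquad w=x_2,\qquad y=x,$$

with the trivial factorization. For $k_0>0$, the controller $K=k_0\,[\,1/(s+1)\ \ {-1}\,]$ is an output-rectifying retrofit controller, and

$$\tilde Q=\frac{k_0}{s+1+k_0}\,[\,1\ \ {-(s+1)}\,].$$

Here $r=3$ and $\sup\alpha_3=k_0$. Under Assumption 1, the optimal margin is

$$\rho\sim\frac{4\pi^3}{\zeta(3)\,k_0\,\delta^3}.$$

Lengthening the hold period from $h$ to $1.1h$, with the sampling period kept at $h$, replaces $\delta=h$ by $h/10$. As $h\to0$, this multiplies the optimal margin by $1000$.

By comparison, the single-rate Tustin discretization has $\rho\lesssim h^{-2}$. It evaluates $K$ at the warped frequency $\omega'=(2/h)\tan(\omega h/2)$. For fixed $\omega\ne0$, the residual $K(j\omega')G_{yv}(j\omega)$ is of exact order $h^2$. The same is then true of $Y_{\omega\omega}$, and Lemma 1 applies.

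Several designers who share the same clocks are covered by taking $G$ and $K$ block diagonal, since (4) and (8) preserve this structure. Any fixed number of copies of the example has the same $\nu$ and $\kappa$ as one copy. Suppose instead that one designer uses the example and another uses its transpose, which is input-rectifying. Each alone has $\nu=3$, but the pair is regular mixed and has $\nu=3/2$. Digital implementation thus gives designers a reason to agree on the side on which they rectify.

## VII. Conclusion

For nontrivial retrofit controllers that are strictly proper or rectifying, and for clocks with a short common period, we have determined the order of the best margin available to a digital implementation. For regular controllers we have also determined the constant. The margin is governed by the greatest common divisor of the two clock periods, so detuning the clocks doubles its exponent without faster converters.

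The analysis assumes exact clocks, an exact subsystem model, and a time-invariant environment. Theorem 3 does not exclude a larger exponent for irregular schedules whose frame length grows polynomially in $1/h$ or faster. That case and the effect of clock jitter remain open.
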